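# Optimal Finite Sample Guarantees for PCA in Data-Dependent Noise via Random Complex Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how accurately a principal subspace can be estimated when the noise is non-isotropic and depends on the data. The observations are only assumed to be independent over time and sub-Gaussian relative to their average covariance. Their coordinates may be arbitrarily dependent, and their distribution may change with time. For every covariance spectrum, the minimax subspace error in this class equals, up to a constant, the minimax error for i.i.d. Gaussian data. The SVD does not attain it: it can need $n^{3/2}$ samples when order $n$ suffice. The optimal estimator needs no tuning. It multiplies each term of the sample covariance by a random complex number and takes the dominant invariant subspace. Its guarantee has no logarithmic factor and no condition number, and it does not need the relative rank condition of earlier work.

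## 1 Introduction

Principal Component Analysis (PCA) is almost always computed by a singular value decomposition (SVD) of the data matrix. When the noise is Gaussian, isotropic and independent of the signal, the finite sample behavior of the SVD is well understood [2, 3, 4]. Vaswani and Narayanamurthy [1] pointed out that the noise in many applications is neither isotropic nor independent of the signal. They proved an upper bound for the SVD in that setting and noted that sharp results are hard to obtain there.

Two questions remain. How many samples does data dependence really cost? And is the SVD still the right estimator? This paper answers both for sub-Gaussian data. Data dependence costs at most a constant factor, but a different estimator is needed.

*Notation.* $A'$ is the transpose, without conjugation, and $A^*$ is the adjoint. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix $I_{\mathcal T}$ consists of the columns of the identity indexed by $\mathcal T$. For $n\times r$ matrices with orthonormal columns, the subspace error is
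$$\mathrm{SE}(\hat P,U):=\|(I-\hat P\hat P')U\|=\|\hat P\hat P'-UU'\|.$$
The constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on the constant $K$ of Assumption 2.1.

*Problem Setting.* We observe independent vectors $y_1,\dots,y_\alpha\in\mathbb R^n$. The motivating case is the model of [1],
$$y_t=\ell_t+w_t+v_t,\qquad \ell_t\in\operatorname{span}(P),\qquad w_t=M_t\ell_t, \tag{1}$$
where the matrices $M_t$ are unknown and $v_t$ is uncorrelated with $\ell_t$. Nonlinear dependence is also allowed here. Let
$$\Sigma:=\frac1\alpha\sum_t\mathbb E[y_ty_t']$$
have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, with $\lambda_r>\lambda_{r+1}>0$. Let $U$ hold its top $r$ eigenvectors. The goal is to estimate $\operatorname{span}(U)$.

*The SVD solution and the weighted solution.* The SVD solution $\hat P_{\rm svd}$ holds the top $r$ eigenvectors of $D:=\frac1\alpha\sum_ty_ty_t'$. We study the following modification.

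**Algorithm 1.**

1. Independently of the data, draw i.i.d. angles $\theta_t\in[-\pi,\pi]$ with density $(1+\cos\theta)/2\pi$. Set $\omega_t:=2e^{\mathrm i\theta_t}$.
2. Form $\tilde D:=\frac1\alpha\sum_t\omega_ty_ty_t'$. Let $Q$ be an orthonormal basis of the invariant subspace of its $r$ eigenvalues of largest modulus. An ordered Schur decomposition gives $Q$; ties are broken arbitrarily.
3. Output $\hat P$, the top $r$ left singular vectors of $[\operatorname{Re}Q,\ \operatorname{Im}Q]$.

The weights satisfy $\mathbb E\,\omega_t=1$ and $\mathbb E\,\omega_t^k=0$ for every $k\ge2$. Summing a geometric series gives the identity on which the method rests:
$$\mathbb E\,\frac{\omega_t}{1+\omega_tz}=1\qquad\text{for all complex }|z|<1/2. \tag{2}$$

*Related Work.* For dependent coordinates, the best existing guarantees come from relative perturbation theory [5–8]. The lower bound that we match follows from work of Wahl [9]. Sec. 3 discusses these and the sources of the proof ideas.

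*Contributions.* The main result, Theorem 2.5, bounds the error of Algorithm 1 by an explicit function of the spectrum. The bound is minimax optimal for every spectrum (Corollary 2.6). It can be small even when $\|\tilde D-\Sigma\|$ exceeds the eigengap by a factor of order $\sqrt n$. Proposition 2.4 shows that the SVD can be polynomially worse, both for small gaps and for large ones. The proof uses a multiscale $\sin\theta$ theorem for non-Hermitian perturbations (Lemma A.1), which may be useful elsewhere.

*Paper Organization.* Sec. 2 states the results and Sec. 3 compares them with earlier work. Sec. 4 gives applications and Sec. 5 concludes. The main proofs are in the appendices.

## 2 Main Results

Sec. 2.1 gives the assumption. Secs. 2.2 and 2.3 treat special cases. The general result and its optimality are in Secs. 2.4 and 2.5.

### 2.1 Basic assumptions

**Assumption 2.1.** The $y_t$ are independent and, for some $K\ge1$,
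$$\mathbb E\exp(u'y_t)\le\exp(K^2u'\Sigma u/2)\qquad\text{for all }u\in\mathbb R^n\text{ and all }t.$$

For zero mean Gaussian $y_t$, this just says that $\mathbb E[y_ty_t']\preceq K^2\Sigma$.

**Definition 2.2.** For $i\le r<j$, let
$$\nu_{ij}:=\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},\qquad \nu:=\nu_{r,r+1},\qquad N:=\sum_{j>r}\nu_{rj}+\sum_{i\le r}\nu_{i,r+1}.$$

For i.i.d. Gaussian data in fixed dimension, $\nu_{ij}/\alpha$ is Anderson's asymptotic variance of the $i$-th sample eigenvector along the $j$-th population eigenvector [10]. Thus $N$ is the largest row sum plus the largest column sum of the array $(\nu_{ij})$.

### 2.2 Result for signal-dependent noise power

**Corollary 2.3.** Let $y_t=\ell_t+h_t(\ell_t)\xi_t$, where all $\ell_t$ and $\xi_t$ are independent and $\xi_t\sim\mathcal N(0,I_n)$. Let the $\ell_t$ be zero mean Gaussian, with a common covariance of rank $R$ and eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let the $h_t$ be any scalar functions with $|h_t|\le K\sigma$, where $\sigma^2:=\frac1\alpha\sum_t\mathbb E\,h_t(\ell_t)^2>0$.

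Suppose that $\mu_r>\mu_{r+1}$, $\mu_r\ge\sigma^2$, $\tau\ge1$ and $\alpha\ge C(r+\tau)$. Then, with probability at least $1-e^{-\tau}$,
$$\mathrm{SE}(\hat P,U)\le C\,\frac{\mu_r}{\mu_r-\mu_{r+1}}\sqrt{\frac{R+\tau}{\alpha}}+C\sqrt{\frac{\sigma^2}{\mu_r}\cdot\frac n\alpha}.$$

*Proof.* Conditioning on $\ell_t$ verifies Assumption 2.1, and $\lambda_j=\mu_j+\sigma^2$. Hence $\nu\le4\mu_r^2/(\mu_r-\mu_{r+1})^2$ and $N\le R\nu+2n\sigma^2/\mu_r$. Apply Theorem 2.5 below. ∎

Here $U$ spans the top $r$ signal directions exactly. The dimension $n$ and the eigengap appear in different terms, however the noise power depends on the signal.

### 2.3 Two cases in which the SVD is far from optimal

Let the signs $s_t\in\{\pm1\}$ either alternate, with $\alpha$ even, or be i.i.d. and fair. Let $z_t\sim\mathcal N(0,1)$ and $\xi_t\sim\mathcal N(0,I_{n-2})$ be independent of each other, over time, and of the signs. Set
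$$y_t=\big(z_t,\ \ s_t\sqrt{1-g}\,z_t,\ \ \sigma\sqrt{1+s_t}\,\xi_t'\big)'. \tag{3}$$
Then $\Sigma=\operatorname{diag}(1,1-g,\sigma^2,\dots,\sigma^2)$, and Assumption 2.1 holds with $K^2=2$. The first coordinate leaks into the second with a changing sign, and the other coordinates switch on and off with that sign.

**Proposition 2.4.** In model (3), let $Cn\le\alpha\le cn^2$. Each of the following holds with probability at least $0.9$.

(a) If $r=1$, $g=n^{-1/2}$ and $\sigma^2=1/2$, then
$$\mathrm{SE}(\hat P,U)\le C\sqrt{n/\alpha},\qquad \mathrm{SE}(\hat P_{\rm svd},U)\ge c\min(1,n^{3/2}/\alpha).$$

(b) If $r=n-1$, $g=1/2$ and $\sigma^2=n$, then
$$\mathrm{SE}(\hat P,U)\le C/\sqrt\alpha,\qquad \mathrm{SE}(\hat P_{\rm svd},U)\ge cn/\alpha.$$

*Proof.* See Appendix D.

Case (a) with alternating signs is an instance of (1) with $P=U=e_1$. There the SVD needs order $n^{3/2}$ samples, while Algorithm 1 needs order $n$. In case (b) the gap is large, since $\lambda_r=2\lambda_{r+1}$. With $\alpha$ proportional to $n$, the SVD is inconsistent, while Algorithm 1 has error $O(\alpha^{-1/2})$.

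### 2.4 The general result

**Theorem 2.5.** Let Assumption 2.1 hold. Let $\tau\ge1$ and $\alpha\ge C(r+\tau)$. With probability at least $1-e^{-\tau}$, the output of Algorithm 1 satisfies
$$\mathrm{SE}(\hat P,U)\le C\sqrt{\frac{N+\tau\nu}{\alpha}}.$$

*Proof Outline.* The full proof is in Appendices A–C. Group the eigenvectors of $\Sigma$ by the distance of their eigenvalues from the gap. At each scale $\delta$, take a Schur complement to eliminate the directions that are farther away than $\delta$. This leaves an effective perturbation on the $d$ remaining directions. Lemma A.1 bounds the subspace error by the $\ell_2$ sum, over scales, of the norm of this perturbation divided by $\delta$.

To bound the effective perturbation, add the samples one at a time. By the Sherman–Morrison formula, sample $t$ enters with weight $\omega_t/(1+\omega_tz)$, where $z$ is its leverage in the eliminated directions. For the SVD the weight is $1/(1+z)$. In data-dependent noise this weight is correlated with the rest of the sample, which causes a bias.

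For Algorithm 1, identity (2) makes the mean weight exactly one, whatever the sample is, as long as $|z|<1/2$. The effective perturbation is therefore a martingale, up to a negligible drift. Its norm is of order $\sqrt{d/\alpha}$, as if the eliminated directions did not exist.

### 2.5 Optimality

Fix the eigenvalues, $r$, $\alpha$ and $K$. Let $\mathfrak R:=\inf\sup\mathbb E\,\mathrm{SE}^2$. The infimum is over all estimators, which may know the eigenvalues. The supremum is over all models that have these eigenvalues and satisfy Assumption 2.1.

**Corollary 2.6.** If $\alpha\ge C\big(r+\log(1+1/N)\big)$, then
$$\tfrac1{24}\min(1,N/\alpha)\le\mathfrak R\le C\min(1,N/\alpha).$$
Algorithm 1 attains the upper bound knowing only $r$. The lower bound already holds for i.i.d. Gaussian data.

*Proof.* See Appendix D. The lower bound is a short consequence of [9, Theorem 3].

## 3 Discussion of Related Work

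*Comparison with [1].* That paper applies the Davis–Kahan theorem [11] to the whole perturbation. For sub-Gaussian data, its sampling error is at least of order $f\sqrt{n/\alpha}$ divided by a relative gap, where $f$ is the condition number of the signal covariance. The bound of [12] replaces $n$ by an effective rank, but it is still divided by the gap. In Theorem 2.5, each eigenvalue is charged according to its own distance from the other side of the gap, and increasing $\lambda_1$ never increases $N$. On the other hand, [1] also covers bounded data for which our $K$ would be large.

*Discussion of [5–8].* Reiss and Wahl, and Jirak and Wahl, obtain sharp bounds and expansions for the SVD that allow dependent coordinates. These need a relative rank condition of the form $\alpha\gtrsim N_{\rm rel}$, where
$$N_{\rm rel}:=\frac{\lambda_r}{\lambda_r-\lambda_{r+1}}\Big(\sum_{i\le r}\frac{\lambda_i}{\lambda_i-\lambda_{r+1}}+\sum_{j>r}\frac{\lambda_j}{\lambda_r-\lambda_j}\Big).$$
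Comparing terms shows that $N_{\rm rel}\ge\max(N,r)$. In Proposition 2.4(a), $N_{\rm rel}$ is of order $N^{3/2}$. It was already observed in [7] that sample eigenvalues and eigenvectors need a condition of this kind when the coordinates are dependent. Theorem 2.5 shows that the estimation problem itself does not need it.

*Small gaps with independent coordinates.* Gaps far below $\|D-\Sigma\|$ are handled in [3, 4] for spiked models with independent or Gaussian coordinates. By Proposition 2.4, such results for the SVD do not extend to Assumption 2.1.

*Discussion of [13–15].* These papers study a low rank matrix plus noise with independent entries. Liu, Wang and Wang [13] show that unequal variances bias the eigenvectors, in the same way as in Proposition 2.4(a). They give an oracle correction and leave optimal data-driven correction open. The papers [14, 15] show that when the noise matrix is asymmetric, its eigendecomposition avoids such bias. Algorithm 1 also uses a non-Hermitian matrix, but it has no independent entries to rely on.

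*Bias reduction.* General methods for smooth functionals [16, 17] are analyzed through Taylor expansion around $\Sigma$. In Proposition 2.4(a) the perturbation is far larger than the gap, so it leaves the ball on which the spectral projector is smooth.

*Sources of the techniques.* Stefanski [18] used imaginary noise to remove bias. Random roots of unity cancel unwanted terms in [19], and products over distinct samples give unbiased spectral moments in [20]. The weights in (2) are in the same spirit. Iterated Schur complements at geometric scales follow the renormalization method of [21]. Lemma C.1 uses the variational argument of [22, 23].

## 4 Application to correlated-PCA and to decaying spectra

### 4.1 Correlated-PCA

Consider (1) with independent $\ell_t\sim\mathcal N(0,P\Lambda P')$ and $v_t\sim\mathcal N(0,\Sigma_{v,t})$, where $P$ is $n\times r$. Let $\bar\Sigma_v$ be the average of the $\Sigma_{v,t}$.

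**Corollary 4.1.** Suppose that $\Sigma_{v,t}\preceq\kappa\bar\Sigma_v$ and $\mathbb E[w_tw_t']\preceq\kappa\bar\Sigma_v$ for all $t$, with $\kappa\ge1$. If $\tau\ge1$ and $\alpha\ge C_\kappa(r+\tau)$, then with probability at least $1-e^{-\tau}$,
$$\big|\mathrm{SE}(\hat P,P)-\mathrm{SE}(U,P)\big|\le C_\kappa\sqrt{(N+\tau\nu)/\alpha}.$$

*Proof.* Let $S_t$ be the covariance of $\ell_t+w_t$ and let $\bar S$ be its average, so that $\Sigma=\bar S+\bar\Sigma_v$. Averaging $P\Lambda P'\preceq2S_t+2\kappa\bar\Sigma_v$ gives $P\Lambda P'\preceq2\bar S+2\kappa\bar\Sigma_v$. Hence $\mathbb E[y_ty_t']\preceq2P\Lambda P'+3\kappa\bar\Sigma_v\preceq7\kappa\Sigma$. Apply Theorem 2.5 and the triangle inequality. ∎

The term $\mathrm{SE}(U,P)$ is the population bias, which is bounded in [1]. Algorithm 1 does not remove it. The corollary improves the sampling error around it.

### 4.2 Decaying spectra

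Let $\lambda_j=j^{-\beta}$ for a fixed $\beta>1$, as is common in functional PCA. Then $N\asymp r^2$, while $N_{\rm rel}\asymp r^2\log(1+r)$. The minimax error is therefore of order $r/\sqrt\alpha$ over the whole range $r\le c\sqrt\alpha$, with arbitrary dependence among the scores. Beyond that range the minimax error is bounded below by a constant.

## 5 Conclusions and Future Work

For sub-Gaussian data, the minimax subspace error is determined up to a constant by the covariance spectrum. Dependence between signal and noise, and changes of distribution over time, can make the SVD polynomially suboptimal. Random complex weights remove this loss.

Three questions are left open. The first is the optimal rate under heavy tails, where large leverages are not rare enough for (2) to apply. The second is the optimal dependence on $K$, which matters for very sparse data-dependent noise. The third is an extension to observations that are dependent over time.

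## Appendix A. Proof of Main Result

### A.1 A change of variable

Put $\varepsilon^2:=(N+\tau\nu)/\alpha$. Since $\mathrm{SE}\le1$, we may assume that
$$\varepsilon^2\le c_0,\qquad (r+\tau)/\alpha\le c_0.$$
Here $c_0\le1/4$ depends only on $K$ and is chosen last. It suffices to get failure probability $30e^{-\tau}$, since $\tau$ can then be replaced by $\tau+4$.

The data lie in the range of $\Sigma$, so we may take $\Sigma$ to be diagonal and invertible. Let $x_t:=\Sigma^{-1/2}y_t$ and $C_t:=\mathbb E[x_tx_t']\preceq K^2I$. Define
$$E_t:=\frac1\alpha\sum_{s\le t}(\omega_sx_sx_s'-C_s),\qquad\text{so that}\qquad \tilde D=\Sigma^{1/2}(I+E_\alpha)\Sigma^{1/2}.$$

Let $m:=\frac1\alpha\sum_{j>r}\lambda_j$. Since $\nu_{rj}\ge\lambda_j/\lambda_r$, we have $m\le\lambda_rN/\alpha\le c_0\lambda_r$. Thus $\bar\lambda:=\max(\lambda_{r+1},m)<\lambda_r$. Rescale the data so that $\lambda_r\bar\lambda=1$. Define diagonal matrices $A,W,\Gamma$ with entries
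$$a_j=\frac{\lambda_j-1}{\lambda_j+1},\qquad W_j=\frac{\sqrt{2\lambda_j}}{\lambda_j+1},\qquad \Gamma_j=\frac{\lambda_j}{\lambda_j+1}.$$
Then $a_i\ge a_r>0$ for $i\le r$, and $a_j\le-a_r$ for $j>r$. Direct computation gives
$$W_j^2=\frac{1-a_j^2}2\le\min(W_r^2,2\Gamma_j),\qquad \nu_{ij}=\frac{W_i^2W_j^2}{(a_i-a_j)^2},\qquad \frac{W_r^4}{a_r^2}=\frac{4\lambda_r\bar\lambda}{(\lambda_r-\bar\lambda)^2}.$$
We claim that
$$\operatorname{tr}\Gamma\le2\sqrt{c_0}\,\alpha,\qquad \sum_jW_j^2\le5\alpha W_r^2,\qquad W_r^2\sum_j\frac{W_j^2}{a_j^2}+\tau\frac{W_r^4}{a_r^2}\le20\alpha\varepsilon^2. \tag{4}$$

The first bound holds because $\operatorname{tr}\Gamma\le r+\alpha m$ and $m^2\le c_0\lambda_r\bar\lambda=c_0$. The second holds because $W_r^2\ge\bar\lambda/2$ and $\sum_{j>r}W_j^2\le2\alpha\bar\lambda$.

In the third, each term with $j>r$ is at most $4\nu_{rj}$. If $\bar\lambda=\lambda_{r+1}$, each term with $i\le r$ is at most $4\nu_{i,r+1}$, and $W_r^4/a_r^2=4\nu$. If $\bar\lambda=m$, each such term is at most $W_r^4/a_r^2\le16m/\lambda_r\le16N/\alpha$, and we use $r+\tau\le\alpha$. This proves (4).

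For a complex diagonal $G$ such that $I+GE_t$ is invertible, define
$$V_t(G):=(I+GE_t)^{-1},\qquad R_t(G):=V_t(G)G,\qquad T_t(G):=E_tV_t(G).$$
We drop arguments when they are clear. The matrices $R$ and $T$ are complex symmetric, and $V=I-RE=I-GT$.

Since $\tilde D+I=\Sigma^{1/2}(\Gamma^{-1}+E_\alpha)\Sigma^{1/2}$ and $(\Gamma^{-1}+E)^{-1}=\Gamma-\Gamma T(\Gamma)\Gamma$, we get
$$(\tilde D-I)(\tilde D+I)^{-1}=A+WT_\alpha(\Gamma)W. \tag{5}$$
This map sends the eigenvalues of $\tilde D$ outside the unit circle to the right half-plane, and those inside it to the left half-plane.

### A.2 Two lemmas

Let $\delta_k:=2^{-k}$, and let $L\ge0$ be the largest integer with $\delta_L\ge a_r$. Define the near set, far set, shell and disc of level $k$ by
$$\mathcal N_k:=\{j:|a_j|\le\delta_k\},\quad \mathcal F_k:=\mathcal N_k^c,\quad \mathcal S_k:=\mathcal N_k\setminus\mathcal N_{k+1},\quad \mathbb D_k:=\{\zeta\in\mathbb C:|\zeta|\le\delta_k/4\}.$$
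Thus $\mathcal F_0$ and $\mathcal N_{L+1}$ are empty.

Let $H$ be complex symmetric and $B:=A+H$. Let $X_k(\zeta)$ be the inverse of $(B-\zeta)_{\mathcal F_k\mathcal F_k}$, padded with zeros to size $n\times n$. Define
$$H_k(\zeta):=(H-HX_kH)_{\mathcal N_k\mathcal N_k},\qquad J_k(\zeta):=(I-X_kH)I_{\mathcal N_k}.$$
The Schur complement of $B-\zeta$ onto $\mathcal N_k$ is $(A-\zeta)_{\mathcal N_k\mathcal N_k}+H_k(\zeta)$. In particular $H_0=H$.

Given numbers $\eta_0,\dots,\eta_L\ge0$, call level $k$ *good* if $X_k(\zeta)$ exists and $\|H_k(\zeta)\|\le\eta_k\delta_k$ for all $\zeta\in\mathbb D_k$.

**Lemma A.1 (multiscale $\sin\theta$ theorem).** There are absolute constants $c,C$ such that the following holds whenever $\eta:=(\sum_k\eta_k^2)^{1/2}\le c$.

(a) Let levels $0,\dots,k-1$ be good and let $\zeta\in\mathbb D_k$. Then $X_k(\zeta)$ exists, and
$$X_k=(I+Z)^{-1}\operatorname{diag}(\Delta_0^{-1},\dots,\Delta_{k-1}^{-1},0)\,(I+Z')^{-1},\qquad J_k=(I+Z)^{-1}I_{\mathcal N_k}.$$
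Here $\|Z\|\le8\eta\le1/2$, and $\Delta_l$ is indexed by $\mathcal S_l$ and satisfies $\|\Delta_l^{-1}\|\le8/\delta_l$.

(b) Let all levels be good. Then $B$ has $r$ eigenvalues with positive real part and $n-r$ with negative real part. Every $u$ in the invariant subspace of the former satisfies $\|(u_j)_{j>r}\|\le C\eta\|u\|$.

**Lemma A.2 (concentration).** Fix a complex diagonal $G$ and numbers $M\ge1$ and $0<\delta\le1$. Fix a diagonal $\Omega$ with entries in $[0,1]$, support $\mathcal I$, and $\|\Omega\|_F^2\le6\alpha$. Call time $t$ *regular* if $I+GE_t$ is invertible and
$$\|V_t(G)I_{\mathcal I}\|\le M,\qquad \|R_t(G)\|\le M/\delta,\qquad \|R_t(G)\|_*\le\alpha/(32K^2).$$
There are $c,C$, depending only on $K$ and $M$, such that for $1\le s\le c\alpha\delta^2$ the following holds with probability at least $1-3e^{-s}$. If all times $0\le t\le\alpha$ are regular, then
$$\max_t\|\Omega\,T_t(G)\,\Omega\|\le C\sqrt{(\|\Omega\|_F^2+s)/\alpha}.$$

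These lemmas are proved in Appendices B and C.

### A.3 Proof of Theorem 2.5

At time $t$, take $H:=WT_t(\Gamma)W$. We show by induction on $k$ that, with high probability, level $k$ is good at all times.

*Step 1: preliminary bounds.* Let $\rho^2:=\sum_jW_j^2/(5\alpha)$, so that $\rho\le W_r$ by (4). Let $\Omega_1$ be diagonal with entries $\max\big(\sqrt{\Gamma_j},\min(1,W_j/\rho)\big)$. Then $\|\Omega_1\|_F^2\le6\alpha$.

For $G=0$ all times are regular and $T_t=E_t$. Apply Lemma A.2 twice, with $\delta=1$ and $s=\tau$. Except with probability $6e^{-\tau}$, for all $t$,
$$\|\Gamma^{1/2}E_t\Gamma^{1/2}\|\le1/2,\qquad \|\Omega_1E_t\Omega_1\|\le C.$$
We work on this event. We have $V(\Gamma)\Gamma^{1/2}=\Gamma^{1/2}(I+\Gamma^{1/2}E\Gamma^{1/2})^{-1}$ and $W^2\preceq2\Gamma$. Hence
$$\|R(\Gamma)\|\le2,\quad \|R(\Gamma)\|_*\le2\operatorname{tr}\Gamma,\quad \|V(\Gamma)W\|\le3,\quad \|V(\Gamma)W\|_F^2\le8\operatorname{tr}\Gamma. \tag{6}$$
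Let $\mathcal I:=\{j:W_j\ge\rho\}$. The entries of $\Omega_1$ equal one on $\mathcal I$, and $\Gamma^{1/2}\preceq\Omega_1$. So $V=I-RE$ and $T=E-ERE$ give
$$\|V(\Gamma)I_{\mathcal I}\|\le C,\qquad \|\Omega_1T(\Gamma)\Omega_1\|\le C. \tag{7}$$

*Step 2: level 0.* Write $W=W_{\rm in}+W_{\rm out}$, where $W_{\rm in}$ keeps the entries in $\mathcal I$. By (4), (6) and (7), all times are regular for $G=\Gamma$, $\Omega=W_{\rm in}/W_r$ and $\delta=1$. By Lemma A.2 and (4), except with probability $3e^{-\tau}$,
$$\max_t\|W_{\rm in}T_t(\Gamma)W_{\rm in}\|\le C\sqrt{\frac{W_r^2\sum_jW_j^2+\tau W_r^4}{\alpha}}\le C\varepsilon.$$
Also $W_{\rm out}\preceq\rho\,\Omega_1$ and $W\preceq W_r\Omega_1$. By (7), the remaining part of $H$ has norm at most $C\rho W_r\le C\varepsilon$. So level 0 is good at all times with $\eta_0:=C_1\varepsilon$, for a constant $C_1$.

*Step 3: the other tolerances.* Suppose $L\ge1$. Then $r\in\mathcal N_1$, and $3/8\le W_j^2\le1/2$ on $\mathcal N_1$. Put $s_k:=\tau+2(L-k)$. Summing geometric series and using (4),
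$$\sum_{k=1}^L\frac{|\mathcal N_k|+s_k}{\delta_k^2}\le\frac43\sum_{j\in\mathcal N_1}\frac1{a_j^2}+\frac{C\tau}{a_r^2}\le C\alpha\varepsilon^2. \tag{8}$$
Let $C_2$ be the constant $C$ of Lemma A.2 for $M=146$. For $1\le k\le L$, define $\eta_k$ by
$$\eta_k\delta_k:=C_2\sqrt{(|\mathcal N_k|+s_k)/\alpha}+\varepsilon\delta_L.$$
By (8), $\eta\le C\varepsilon$. For small $c_0$, Lemma A.1 therefore applies, and $256\eta^2\le\varepsilon$.

*Step 4: induction.* Let $1\le k\le L$, and suppose that all lower levels are good at all times. Fix $\zeta\in\mathbb D_k$. Let $F$ be diagonal with entries $(a_j-\zeta)^{-1}$ on $\mathcal F_k$ and zero elsewhere. Put $G:=\Gamma+WFW$. This matrix is deterministic.

By Lemma A.1(a), $X_k$ exists. It satisfies $(I+FH)^{-1}=I-X_kH$ and $(I+FH)^{-1}F=X_k$. The factorization
$$I+GE=\big(I+WFWT(\Gamma)\big)(I+\Gamma E)$$
then shows that $V(G)$ exists and equals $V(\Gamma)\big(I-WX_kWT(\Gamma)\big)$. Multiplying out gives
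$$V(G)WI_{\mathcal N_k}=V(\Gamma)WJ_k,\qquad \big(WT(G)W\big)_{\mathcal N_k\mathcal N_k}=H_k(\zeta),$$
$$R(G)=R(\Gamma)+V(\Gamma)W\,X_k\,WV(\Gamma)'.$$

Now use (6) and Lemma A.1(a). Since $\|J_k\|\le2$ and $\|X_k\|\le16/\delta_k$,
$$\|V(G)I_{\mathcal N_k}\|\le10,\qquad \|R(G)\|\le146/\delta_k.$$
For the nuclear norm, treat shell 0 with the Frobenius bound in (6) and the other shells with the operator bound:
$$\|R(G)\|_*\le2\operatorname{tr}\Gamma+\sum_{l<k}\frac8{\delta_l}\big\|V(\Gamma)W(I+Z)^{-1}I_{\mathcal S_l}\big\|_F^2\le C\operatorname{tr}\Gamma+C\sum_{1\le l<k}\frac{|\mathcal S_l|}{\delta_l}.$$
By (4) and (8), this is at most $\alpha/(32K^2)$ for small $c_0$.

So all times are regular for this $G$, with $M=146$, $\delta=\delta_k$ and $\Omega$ the indicator of $\mathcal N_k$. By (8), $s=s_k$ is admissible in Lemma A.2. Except with probability $3e^{-s_k}$, at all times,
$$\|H_k(\zeta)\|\le C_2\sqrt{(|\mathcal N_k|+s_k)/\alpha}.$$

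Apply this to each point of a $\delta_L$-net of $\mathbb D_k$. Such a net needs at most $3\cdot4^{L-k}$ points. On $\mathbb D_k$,
$$\frac{dH_k}{d\zeta}=-(J_k-I_{\mathcal N_k})'(J_k-I_{\mathcal N_k}),$$
and this has norm at most $(16\eta)^2\le\varepsilon$. Hence level $k$ is good at all times.

The total failure probability is at most
$$9e^{-\tau}+9e^{-\tau}\sum_{j\ge0}(4/e^2)^j\le30e^{-\tau}.$$

*Step 5: conclusion.* Apply Lemma A.1(b) at time $\alpha$. By (5), exactly $r$ eigenvalues of $\tilde D$ lie outside the unit circle, and the rest lie inside. So $Q$ spans the subspace described in the lemma, and $\|QQ^*-UU'\|\le C\varepsilon$.

The same bound holds for $\operatorname{Re}(QQ^*)-UU'$. The top $r$ eigenvectors of $\operatorname{Re}(QQ^*)$ are the columns of $\hat P$. The Davis–Kahan theorem now gives $\mathrm{SE}(\hat P,U)\le C\varepsilon$. ∎

## Appendix B. Proof of the Multiscale $\sin\theta$ Theorem

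*Proof of Lemma A.1(a).* Eliminate the shells $\mathcal S_0,\mathcal S_1,\dots$ of $B-\zeta$ in order, by block Gaussian elimination. After $l$ steps the remaining matrix is $(A-\zeta)_{\mathcal N_l\mathcal N_l}+H_l(\zeta)$. Let $\Delta_l$ be its $\mathcal S_l\times\mathcal S_l$ block.

For $j\in\mathcal S_l$ and $\zeta\in\mathbb D_l$ we have $|a_j-\zeta|\ge\delta_l/4$. Since level $l$ is good, $\|\Delta_l^{-1}\|\le8/\delta_l$, and the elimination can continue. The multiplier
$$Z_l:=\Delta_l^{-1}(H_l)_{\mathcal S_l\mathcal N_{l+1}}$$
is analytic on $\mathbb D_l$ and has norm at most $8\eta_l$.

Let $Z$ be the strictly upper block triangular matrix with block rows $Z_0,\dots,Z_{k-1}$. Then $\|Z\|^2\le\sum_l\|Z_l\|^2\le(8\eta)^2$, and
$$B-\zeta=(I+Z')\operatorname{diag}\big(\Delta_0,\dots,\Delta_{k-1},\ (A-\zeta)_{\mathcal N_k\mathcal N_k}+H_k\big)(I+Z). \tag{9}$$
The formulas for $X_k$ and $J_k$ follow from the $\mathcal F_k\times\mathcal F_k$ and $\mathcal F_k\times\mathcal N_k$ blocks of (9). ∎

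*Proof of Lemma A.1(b).*

*Step 1: a resolvent bound.* Let $\zeta$ be purely imaginary. We claim that $B-\zeta$ is invertible and $|\zeta|\,\|(B-\zeta)^{-1}\|\le16$. There are three cases.

- If $|\zeta|>1/4$, use $\|H\|\le\eta_0$.
- If $\delta_k/8<|\zeta|\le\delta_k/4$ with $0\le k\le L$, use (9). Every diagonal block there has an inverse of norm at most $16/\delta_k$.
- If $|\zeta|\le\delta_L/8$, use (9) with $k=L+1$, where the last block is empty.

So $\mathbb C^n$ is the direct sum of the invariant subspaces $\mathcal V_+$ and $\mathcal V_-$ of the two open half-planes.

Fix a unit vector $u\in\mathcal V_+$, and let $f(\zeta):=(B|_{\mathcal V_+}-\zeta)^{-1}u$. The function $\zeta f(\zeta)$ is analytic on the closed left half-plane and has a limit at infinity. By the maximum principle,
$$\|f(\zeta)\|\le16/|\zeta|\qquad\text{for }\operatorname{Re}\zeta\le0. \tag{10}$$

*Step 2: elimination on the right-hand side.* Let $b_k(\zeta):=J_k(\zeta)'u$. Eliminating $\mathcal F_k$ from $(B-\zeta)f=u$ gives
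$$\big((A-\zeta)_{\mathcal N_k\mathcal N_k}+H_k\big)f_{\mathcal N_k}=b_k\qquad\text{for }\zeta\in\mathbb D_k,\ \operatorname{Re}\zeta\le0. \tag{11}$$
Elimination step $l$ subtracts the vector $e_l:=Z_l'(b_l)_{\mathcal S_l}$, which is analytic on $\mathbb D_l$. Hence
$$b_k=u_{\mathcal N_k}-\sum_{l<k}(e_l)_{\mathcal N_k}.$$

Write $\langle h\rangle_l$ for the root mean square of $\|h\|$ on the boundary of $\mathbb D_l$. If $h$ is analytic on $\mathbb D_l$, Cauchy's formula gives $\max_{\mathbb D_{l+1}}\|h\|\le2\langle h\rangle_l$. Put $\beta_l:=\langle(b_l)_{\mathcal S_l}\rangle_l$ and $\beta^2:=\sum_l\beta_l^2$.

Let $\mathcal T_k\subseteq\mathcal N_k$ be any disjoint sets. The triangle inequality in $\ell_2$ and then Cauchy–Schwarz give
$$\Big(\sum_k\max_{\mathbb D_k}\|(b_k)_{\mathcal T_k}-u_{\mathcal T_k}\|^2\Big)^{1/2}\le2\sum_l\Big(\sum_{k>l}\langle(e_l)_{\mathcal T_k}\rangle_l^2\Big)^{1/2}\le2\sum_l\langle e_l\rangle_l\le16\sum_l\eta_l\beta_l\le16\eta\beta. \tag{12}$$
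Taking $\mathcal T_k=\mathcal S_k$ gives $\beta\le1+16\eta\beta$. So $\beta\le2$.

*Step 3: one contour for each shell.* For $-3\le k\le L-3$, let $\mathcal T_k:=\{j\in\mathcal S_{k+3}:j>r\}$. These sets partition $\{j>r\}$. For negative $k$ the far set is empty, so (11) holds with $H_k=H$ and $b_k=u$; set $\eta_k:=\eta_0$ there.

Let $\gamma_k$ be the circle with center $-3\delta_k/32$ and radius $\delta_k/16$. It lies in $\mathbb D_k$ and in the half-plane $\operatorname{Re}\zeta\le-\delta_k/32$. It encloses every $a_j$ with $j\in\mathcal T_k$, at distance at least $\delta_k/32$.

Take the rows $\mathcal T_k$ of (11), multiply by the inverse of $(A-\zeta)_{\mathcal T_k\mathcal T_k}$, and integrate over $\gamma_k$. The integral of $f$ vanishes. The constant vector $u_{\mathcal T_k}$ contributes $-2\pi\mathrm i\,u_{\mathcal T_k}$. Therefore
$$\|u_{\mathcal T_k}\|\le2\max_{\gamma_k}\|H_kf_{\mathcal N_k}\|+2\max_{\gamma_k}\|(b_k)_{\mathcal T_k}-u_{\mathcal T_k}\|.$$
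By (10), the first term is at most $C\eta_k$. Summing squares and using (12) gives $\|(u_j)_{j>r}\|\le C\eta$.

*Step 4: dimensions.* Since $C\eta<1$, the projection of $\mathcal V_+$ onto the first $r$ coordinates is injective. So $\dim\mathcal V_+\le r$. The same argument applied to $-B$ gives $\dim\mathcal V_-\le n-r$. The two dimensions add to $n$, so both bounds are equalities. ∎

## Appendix C. Proof of Concentration Bounds

**Lemma C.1.** Let $Y_0=0,Y_1,\dots,Y_\alpha$ be a complex matrix martingale. Suppose that, for all real unit vectors $u,v$, the variable $\alpha\,u'(Y_t-Y_{t-1})v$ has sub-exponential norm at most $\kappa$ given the past. Let $\Omega$ be diagonal with entries in $[0,1]$. Let $s\ge1$ and $d:=\|\Omega\|_F^2+s\le7\alpha$. Then, with probability at least $1-2e^{-s}$,
$$\max_t\|\Omega Y_t\Omega\|\le C\kappa\sqrt{d/\alpha}.$$

*Proof.* Treat the real and imaginary parts separately, and scale so that $\kappa=1$. A centered variable $\chi$ of sub-exponential norm at most $9$ satisfies $\mathbb Ee^{\beta\chi}\le e^{C\beta^2}$ for $|\beta|\le c$ [24, Lemma 5.15]. So for $\|p_1\|,\|p_2\|\le3$ and $0<\beta\le c$,
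$$\exp(\beta\alpha\,p_1'Y_tp_2-C\beta^2t)$$
is a supermartingale.

Let $\pi$ be the law of two independent $\mathcal N(0,I/d)$ vectors $\xi_1,\xi_2$. Put $p_i=\Omega\xi_i$, and integrate against $\pi$ over the set where both $\|p_i\|\le3$. The result is a nonnegative supermartingale that starts at a value at most one. By the maximal inequality, it stays below $e^s$ with probability at least $1-e^{-s}$.

For unit $u,v$, let $\pi_{u,v}$ be the law of $(u+\xi_1,v+\xi_2)$, with each $\xi_i$ conditioned on $\|\Omega\xi_i\|^2\le2$. Each conditioning event is symmetric and has probability at least $1/2$. Hence $\pi_{u,v}$ is a product measure with mean $(u,v)$, it is supported on the set above, and its relative entropy with respect to $\pi$ is at most $d+2\log2$.

Change measure from $\pi$ to $\pi_{u,v}$ and apply Jensen's inequality. Simultaneously for all $t,u,v$,
$$\beta\alpha\,u'\Omega Y_t\Omega v\le C\beta^2\alpha+d+2\log2+s.$$
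Take $\beta=c\sqrt{d/(7\alpha)}$. ∎

We also need a standard bound on quadratic forms; compare [25]. For a fixed complex matrix $R$ and $s>0$,
$$\Pr\big(|x_t'Rx_t|>2K^2\|R\|_*+4K^2s\|R\|\big)\le e^{-s}. \tag{13}$$
To see this, let $S:=\frac12\operatorname{Re}\big((R^*R)^{1/2}+(RR^*)^{1/2}\big)$. Then $|x'Rx|\le x'Sx$ for real $x$, $\operatorname{tr}S=\|R\|_*$, and $\|S\|\le\|R\|$. Let $\beta=1/(4K^2\|R\|)$ and let $\xi$ be an independent standard Gaussian vector. Then
$$\mathbb Ee^{\beta x_t'Sx_t}=\mathbb Ee^{\sqrt{2\beta}\,\xi'S^{1/2}x_t}\le\mathbb Ee^{\beta K^2\xi'S\xi}\le e^{2\beta K^2\operatorname{tr}S}.$$
Markov's inequality gives (13).

*Proof of Lemma A.2.* Constants here may depend on $K$ and $M$. For two symmetric matrices $E^a,E^b$, the corresponding matrices $V$ and $T$ satisfy
$$T^b-T^a=(V^a)'(E^b-E^a)V^b. \tag{14}$$
This follows from $E^b-E^a=(I+E^aG)E^b-E^a(I+GE^b)$.

Suppose that times $0,\dots,t-1$ are regular, and condition on the past. We move from $E_{t-1}$ to $E_t$ in two stages.

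*Removing the mean.* Let $E^\circ:=E_{t-1}-C_t/\alpha$. We have $\|R_{t-1}C_t/\alpha\|\le MK^2/(\alpha\delta)\le1/2$. So
$$V^\circ=(I-R_{t-1}C_t/\alpha)^{-1}V_{t-1}$$
exists, and $V^\circ,R^\circ$ satisfy the regularity bounds with an extra factor of two. Moreover,
$$\|(V^\circ-V_{t-1})I_{\mathcal I}\|\le\frac C{\alpha\delta},\qquad T^\circ-T_{t-1}=-\frac1\alpha V_{t-1}'C_tV^\circ.$$

*Adding the sample.* Let $z:=x_t'R^\circ x_t/\alpha$, and let $\chi_t$ be the indicator of $|z|\le1/4$. Since $\|R^\circ\|_*\le\alpha/(16K^2)$ and $\|R^\circ\|\le2M/\delta$, (13) gives
$$\Pr(\chi_t=0)\le e^{-c'\alpha\delta},\qquad c':=1/(64K^2M).$$
If $\chi_t=1$, the Sherman–Morrison formula gives $x_t'V_t=x_t'V^\circ/(1+\omega_tz)$. By (14),
$$T_t-T^\circ=\frac1\alpha\,\frac{\omega_t}{1+\omega_tz}\,(V^\circ)'x_tx_t'V^\circ.$$

*The martingale.* Write $\mathbb E_{t-1}$ for expectation given the past. Define
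$$\Xi_t:=\chi_t\frac{\omega_t}{1+\omega_tz}x_tx_t'-\mathbb E_{t-1}[\chi_tx_tx_t'].$$
The weight $\omega_t$ is independent of $x_t$ and of the past. So (2) gives $\mathbb E_{t-1}\Xi_t=0$.

Let $\Pi:=I_{\mathcal I}I_{\mathcal I}'$ and $Y_0:=0$. Set
$$Y_t-Y_{t-1}:=\frac1\alpha\,\Pi(V^\circ)'\,\Xi_t\,V^\circ\Pi$$
if all earlier times are regular, and set the increment to zero otherwise. We have $\|V^\circ\Pi\|\le2M$, and $|\omega_t/(1+\omega_tz)|\le4$ when $\chi_t=1$. A product of two sub-Gaussian variables is sub-exponential. So $Y_t$ satisfies Lemma C.1 with $\kappa\le C$.

*The drift.* If $\chi_t=1$, then $\Pi(T_t-T_{t-1})\Pi-(Y_t-Y_{t-1})$ equals
$$\frac1\alpha\Pi(V^\circ-V_{t-1})'C_tV^\circ\Pi-\frac1\alpha\Pi(V^\circ)'\,\mathbb E_{t-1}[(1-\chi_t)x_tx_t']\,V^\circ\Pi.$$
The first term has norm at most $C/(\alpha^2\delta)$. By Cauchy–Schwarz, the second has norm at most $Ce^{-c'\alpha\delta/2}/\alpha\le C/(\alpha^2\delta)$. Summed over $t$, the drift is at most $C/(\alpha\delta)\le C/\sqrt\alpha$.

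Finally, $1\le s\le c\alpha\delta^2$ implies $\alpha\delta\ge\sqrt{\alpha s/c}\ge(s+\log\alpha)/(2\sqrt c)$. For small $c$, the probability that some $\chi_t$ vanishes while all earlier times are regular is therefore at most $\alpha e^{-c'\alpha\delta}\le e^{-s}$. Since $T_0=0$ and $\Omega\Pi=\Omega$, Lemma C.1 completes the proof. ∎

## Appendix D. Proofs of the Lower Bounds

*Proof of Proposition 2.4.* We have $N\le4n$ in case (a) and $N\le5$ in case (b). The upper bounds follow from Theorem 2.5 with $\tau=5$.

For the SVD, let $p:=(z_t)_t/\sqrt\alpha$ and $q:=\sqrt{1-g}$. Let $S$ be the $\alpha\times(n-2)$ matrix of the last $n-2$ coordinates, divided by $\sqrt\alpha$. Put $\mu:=\|p\|^2$ and $\phi:=\frac1\alpha\sum_ts_tz_t^2$.

The range of $\alpha$ forces $n$ to be large. By Chebyshev's inequality, with probability at least $0.95$, at least $\alpha/3$ of the signs are positive and
$$\sum_{t:s_t=1}z_t^2\ge\alpha/3,\qquad \mu\le2,\qquad |\phi|\le C/\sqrt\alpha.$$

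Let $(\hat\lambda,\hat u)$ be the top eigenpair of $D$ in case (a), and the bottom one in case (b). Since $p$ is Gaussian and independent of $S$, interlacing is almost surely strict. So $\hat\lambda$ lies above the spectrum of $S'S$ in case (a), and below it in case (b).

The rows of $S$ vanish when $s_t=-1$. Eliminating the last $n-2$ coordinates therefore shows that $(\hat u_1,\hat u_2)$ is a nonzero eigenvector of
$$\begin{pmatrix}\mu+\psi&q(\phi+\psi)\\ q(\phi+\psi)&q^2(\mu+\psi)\end{pmatrix},\qquad \psi:=p'S(\hat\lambda-S'S)^{-1}S'p.$$

We claim that $|\psi|\ge cn/\alpha$, except with probability tending to zero as $n$ grows.

- In case (a), $\psi\ge\|S'p\|^2/\hat\lambda$. Given $p$ and the signs, $\|S'p\|^2$ is $\alpha^{-2}\sum_{s_t=1}z_t^2$ times a $\chi^2_{n-2}$ variable. Also $\hat\lambda\le2\mu+\|S\|^2\le C$ with high probability.
- In case (b), $\hat\lambda\ge0$ gives $-\psi\ge p'S(S'S)^{-1}S'p$. The right side is distributed as $\chi^2_{n-2}/\alpha$.

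Since $\alpha\le cn^2$ with $c$ small, we also have $|\psi|\ge2|\phi|$. The polar angle $\vartheta$ of $(\hat u_1,\hat u_2)$ thus satisfies
$$|\tan2\vartheta|=\frac{2q|\phi+\psi|}{g|\mu+\psi|}\ge\frac{q|\psi|}{g(2+|\psi|)}\ge\frac{cn}{g\alpha}.$$
The subspace error is the sine of the angle between $\hat u$ and $e_1$ in case (a), and between $\hat u$ and $e_2$ in case (b). In both cases it is at least
$$\min(|\sin\vartheta|,|\cos\vartheta|)\ge c\min\Big(1,\frac n{g\alpha}\Big).\qquad∎$$

*Proof of Corollary 2.6.* Integrate the tail bound of Theorem 2.5 over $1\le\tau\le c\alpha$ and use $\nu\le N$. This gives $\mathbb E\,\mathrm{SE}^2\le CN/\alpha+e^{-c\alpha}$. The assumption on $\alpha$ makes the last term at most $CN/\alpha$.

For the lower bound we use [9, Theorem 3] with $\delta=1$, which says the following. Take $\alpha$ i.i.d. zero mean Gaussian samples whose covariance has fixed positive eigenvalues and Haar distributed eigenvectors. Let $\Pi$ project onto the top $d$ eigenvectors. Let $(x_{ij})_{i\le d<j}$ satisfy $0\le x_{ij}\le2\nu_{ij}/\alpha$, with all row and column sums at most one. Then every matrix-valued estimator satisfies
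$$\mathbb E\|\hat\Pi-\Pi\|_F^2\ge\frac13\sum_{i,j}x_{ij}.$$

Write $u_j$ for the eigenvectors of $\Sigma$, and let $\hat P$ now be any estimator. First fix $u_1,\dots,u_{r-1}$ and the kernel of $\Sigma$, and randomize the other eigenvectors. The data coordinates along the fixed directions are independent of everything else, so we may condition on them.

Compress $\hat P\hat P'$ to the span of the randomized eigenvectors, and take its best rank-one approximation. The result is within $2\,\mathrm{SE}$ of $u_ru_r'$ in operator norm, and hence within $\sqrt8\,\mathrm{SE}$ in Frobenius norm. The theorem with $d=1$ gives
$$\mathbb E\,\mathrm{SE}^2\ge\frac1{24}\min\Big(1,\frac2\alpha\sum_{j>r}\nu_{rj}\Big).$$

Next fix $u_{r+2},\dots,u_n$ instead, and treat $I-\hat P\hat P'$ in the same way, as an estimator of $u_{r+1}u_{r+1}'$. The theorem with $d=r$ gives the same bound with $\sum_{i\le r}\nu_{i,r+1}$. One of the two sums is at least $N/2$. ∎
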